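\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\begin{frontmatter}

\title{Sparse coupled tensor models for probability mass functions:
sharp identifiability bounds for large-girth and random couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rank-$R$ probability mass function of $M$ variables with $I$ states each can be estimated by jointly factorizing a subset of its marginals, called a coupling.
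This paper studies which ranks a sparse coupling identifies, for every fixed $I\ge2$, including binary variables.
For 3D marginals, consider a coupling in which each variable occurs $d\ge5$ times and whose girth is large enough in terms of $d$ and $I$.
It is proved to be generically identifiable if and only if $R\le\lceil d(I-1)(I+2)/3\rceil$, which is the parameter count.
For arbitrary bounded degrees and large girth, a Hall-type count gives the largest identifiable rank to within $I^2-1$.
As $M\to\infty$ with $I$ and $R\ge2$ fixed, uniformly random balanced couplings of large constant average degree have a sharp threshold at the parameter count.
In the same limit, uniformly random triplets identify the model, with high probability, exactly when the minimum degree reaches $(R-1)/(I^2-1)$.
Flores, Usevich and Brie conjectured that balanced couplings always attain the parameter count; a Steiner triple system shows that this fails without further hypotheses.
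The positive results are proved for marginals of any order $q\ge3$.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Under a latent class model with $R$ classes, the probability mass function (PMF) of $M$ discrete variables has a Canonical Polyadic (CP) decomposition with $R$ terms, and its marginals inherit the same factors.
Kargas, Sidiropoulos and Fu \cite{kargas} estimate these factors from all 3D marginals.
Flores, Usevich and Brie \cite{part1} keep only $T$ of them.
This set, the \emph{coupling}, is either drawn at random or \emph{balanced}, so that all variables occur about equally often.
The saving is largest when $T$ is close to linear in $M$.
For which ranks do so few marginals still determine the model?

In \cite{part2}, the same authors bound the rank by counting parameters, and they test the bound numerically with the Jacobian.
They observe that random couplings may miss the bound because of variables of low degree, and they conjecture that balanced couplings never miss it.
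Their sufficient conditions, like those of \cite{kargas}, come from stacking a Cartesian product of marginals into one tensor.
When no two triplets share a pair of variables, this construction sees one marginal at a time, however large $T$ is.
General tools for secant varieties are also ill-suited to sparse couplings.
The method of \cite{bc} loses a number of ranks equal to the dimension of the rank-one model, here of order $M$.
Passing from finiteness to uniqueness by \cite{mm} loses one more rank.

The closest results belong to rigidity theory, which is linked to tensor problems in \cite{cmnt}.
A random graph becomes rigid in a fixed dimension as soon as its minimum degree allows it \cite{lnpr}, and a tensor of fixed rank is determined by a nearly minimal number of random entries \cite{ht}.
Following \cite{bls}, Peled \cite{peled} computes the rigidity rank of regular graphs of large girth up to an error $o(M)$.
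In these problems an edge carries one equation.
A marginal carries a whole system of them, and identifiability requires both an exact rank and global uniqueness.

This paper shows that regular couplings of triplets, of degree at least five and large girth, are identifiable exactly up to the parameter count, for every number of states.
The same argument treats irregular couplings of bounded degree and large girth up to an additive constant.
It also gives thresholds, at fixed rank, for random couplings and for random balanced couplings of large degree.
Section~\ref{sec:background} recalls the model, and Section~\ref{sec:results} states the results.
Section~\ref{sec:global} reduces identifiability to Jacobian conditions without losing a rank.
Section~\ref{sec:local} proves inequalities around a single variable, and Section~\ref{sec:main} turns them into identifiability of the whole coupling.
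The proofs are assembled in Section~\ref{sec:proofs}.

\subsection*{Notations}
Vectors of $\CC^R$ are multiplied entrywise, $\mathbf 1$ is the vector of ones, and $\ip{\alpha}{\beta}=\sum_r\alpha_r\beta_r$.
The number of states is $I\ge2$ and the order of the marginals is $q\ge3$.
We put
\[
k=I-1,\qquad n=R-1,\qquad f_j=I^j-1,\qquad f=f_{q-1},\qquad
\kappa=\frac1q\sum_{j=0}^{q-1}f_j .
\]
Since $f_j$ is convex in $j$, we have $\kappa\le f/2$.
For triplets, $f=I^2-1$ and $\kappa=(I-1)(I+2)/3$.
Rank one is trivial, so $R\ge2$ in all proofs.
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $M\to\infty$.

\section{Background: coupled CP decompositions of marginals}\label{sec:background}

\subsection{Couplings as hypergraphs}
A coupling on a set $V$ of $M$ variables is a family $\calT$ of $T$ subsets of size $q$, called \emph{tuples}, which covers $V$.
The degree $d_v$ is the number of tuples containing $v$, and $\bar d=qT/M$ is the average degree.
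The coupling is \emph{balanced} if any two degrees differ by at most one, and \emph{$d$-regular} if they all equal $d$.
For $B\subset V$, we write $\calT-B$ for the family of tuples that avoid $B$, on the variables $V\setminus B$.

Two variables are \emph{neighbors} if they share a tuple, and distances refer to this relation.
A set is \emph{$D$-separated} if its members are at distance greater than $D$ from each other.
A \emph{cycle of length $l$} is a cycle of length $2l$ in the incidence graph between variables and tuples.
The \emph{girth} is the least length of a cycle.
A coupling of girth at least $3$ is called \emph{linear}: two tuples then share at most one variable.

\subsection{Identifiability and recoverability}
The data are the marginals
\[
\mathcal H^{(e)}=\sum_{r=1}^R\lambda_r\bigotimes_{v\in e}\mathbf a_r^{(v)},\qquad e\in\calT,
\]
where $\lambda$ and the columns $\mathbf a_r^{(v)}$ of the $I\times R$ factor matrices are probability vectors.

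\begin{definition}
The coupling is \emph{identifiable} at rank $R$ if, for almost all parameters, the marginals determine the parameters up to a permutation of the classes.
It is \emph{recoverable} if they determine them up to finitely many choices.
\end{definition}

Identifiability implies recoverability, and recoverability at rank $R$ implies it at all lower ranks.
Neither notion changes if the constraint $\sum_r\lambda_r=1$ is dropped, as it will be here \cite[Sections 4 and 5]{part2}.

Let $x_{v,1},\dots,x_{v,k}$ be the first $k$ rows of the factor matrix of $v$, written together as $x_v$.
The free parameters are $\theta=(\lambda,x)$.
A \emph{monomial} $m$ consists of a set $\supp m\subset V$ and an index $i_v\le k$ for each $v\in\supp m$.
Its degree is $|\supp m|$.
Put $x^m=\prod_{v\in\supp m}x_{v,i_v}$, the empty product being $\mathbf 1$.
A monomial is \emph{observed} if its support lies in a tuple.
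The marginals and the observed moments $\ip{\lambda}{x^m}$ are linear functions of each other.

Write a tangent vector as $\mu=\dot\lambda$ and $u_{v,i}=\lambda\,\dot x_{v,i}$.
It is in the kernel of the Jacobian if and only if
\begin{equation}\label{eq:flex}
\ip{\mu}{x^m}+\sum_{v\in\supp m}\ip{u_{v,i_v}}{x^{m\setminus v}}=0
\qquad\text{for all observed }m .
\end{equation}
A solution $(\mu,u)$ is called a \emph{flex}.
By the Jacobian criterion \cite[Section 4]{part2}, the coupling is recoverable if and only if it has no nonzero flex over the field $\QQ(x)$ of rational functions.

\subsection{Two necessary conditions}
A tuple supports $I^q-1-qk=qk\kappa$ monomials of degree at least two.
The number $N_{\rm obs}$ of observed monomials is thus at most $1+Mk+qTk\kappa$.
Recoverability requires the \emph{parameter count} $R(1+Mk)\le N_{\rm obs}$ of \cite[Section 6]{part2}, which implies
\begin{equation}\label{eq:count}
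R-1<\kappa\bar d .
\end{equation}

For $S\subset V$, let $N(S)$ be the number of observed monomials whose support meets $S$.
The $Rk|S|$ columns of the Jacobian attached to $S$ vanish outside $N(S)$ rows.
This gives a second necessary condition, of Hall type:
\begin{equation}\label{eq:hall}
R\le h(\calT):=\min_{S\ne\emptyset}\frac{N(S)}{k|S|}.
\end{equation}
In particular, $h(\calT)\le1+d_vf$ for every $v$.
The bounds $I^2$ and $I(I+1)/2$ of \cite[Section 7]{part2} are instances of \eqref{eq:hall} with $|S|=1$ and $|S|=2$.

\section{Identifiability of sparse couplings: key results}\label{sec:results}

\subsection{Couplings of large girth}

\begin{theorem}[Regular couplings]\label{thm:regular}
Let $q\ge3$, $I\ge2$ and $\Delta\ge d\ge q+2$.
There is $g=g(q,I,\Delta)$ such that every coupling of girth at least $g$, with degrees between $d$ and $\Delta$, is identifiable at all ranks $R\le\lceil\kappa d\rceil$.
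In particular, for a $d$-regular coupling of girth at least $g$,
\[
\text{identifiable}\iff\text{recoverable}\iff R(1+Mk)\le N_{\rm obs}\iff R\le\lceil\kappa d\rceil .
\]
\end{theorem}

\begin{example}
A $6$-regular coupling of large girth has $2M$ triplets.
Its largest identifiable rank is $8$ for $I=2$ and $36$ for $I=4$.
A single marginal cannot identify more than $2$ and $6$ classes, respectively.
\end{example}

For irregular couplings, \eqref{eq:hall} accounts for all losses of rank, up to a constant that does not depend on the degrees.

\begin{theorem}[Arbitrary degrees]\label{thm:hall}
Let $q\ge3$, $I\ge2$ and $\Delta\ge1$.
There is $g=g(q,I,\Delta)$ such that every coupling of girth at least $g$, with degrees at most $\Delta$, is identifiable at all ranks $R\le h(\calT)-f$.
It is not recoverable at any rank $R>h(\calT)$.
\end{theorem}

\subsection{Balanced and random couplings}

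\begin{theorem}[Random balanced couplings]\label{thm:balanced}
For each $q\ge3$ there is $d_0$ with the following property.
Fix $I,R\ge2$ and a real number $d\ge d_0$.
Let $M\to\infty$ with $qT/M\to d$, and draw $\calT$ uniformly among the balanced couplings with $T$ tuples.
If $R-1<\kappa d$, then $\calT$ is w.h.p.\ identifiable.
If $R-1>\kappa d$, it is not recoverable for large $M$.
\end{theorem}

\begin{theorem}[Random couplings]\label{thm:random}
Fix $q\ge3$ and $I,R\ge2$, and add tuples one at a time in a uniformly random order.
W.h.p., identifiability and recoverability both first hold at the step where the minimum degree reaches $\lceil(R-1)/f\rceil$.
\end{theorem}

These theorems separate the two strategies.
At fixed rank, a random coupling needs about $\frac13M\ln M$ triplets.
If $R-1\ge\kappa d_0$, a random balanced coupling needs about $(R-1)M/((I-1)(I+2))$ triplets.
By \eqref{eq:count}, no coupling does with fewer.

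\subsection{A defective balanced coupling}
The conjecture of \cite[Section 7]{part2} states that every balanced coupling is recoverable up to the parameter count.
The next obstruction shows that this is false, even for linear couplings.

\begin{proposition}\label{prop:rotation}
Let $q=3$ and $R\le1+Mk$. If $\calT$ is recoverable at rank $R$, then $\binom R2\le Tk^3$.
\end{proposition}
\begin{proof}
Let $Y$ be the $(1+Mk)\times R$ matrix with rows $\sqrt\lambda$ and $\sqrt\lambda\,x_{v,i}$.
Its entries are local coordinates on the parameter space, and it has generically rank $R$.
The moments of degree at most two are entries of $YY^{\sf T}$.
They are constant on the orbit $\{YO:O^{\sf T}O=\mathrm{Id}\}$, of dimension $\binom R2$.
The differentials of the $Tk^3$ other moments must therefore be jointly injective on its tangent space.
\end{proof}

\begin{example}
Take $I=2$, $M=13$ and the $26$ translates of $\{0,1,4\}$ and $\{0,2,7\}$ modulo $13$.
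This Steiner triple system is a $6$-regular linear coupling.
Here $N_{\rm obs}=118$, so the parameter count allows $R=8$.
Since $\binom82>26$, rank $8$ is not recoverable.
For large Steiner triple systems and $I=2$, the parameter count and $h(\calT)$ are both asymptotic to $2M/3$, whereas recoverability forces $R\le1+M/\sqrt3$.
Hence linearity cannot replace large girth in Theorems~\ref{thm:regular} and~\ref{thm:hall}.
\end{example}

\section{From recoverability to identifiability}\label{sec:global}

The following criterion holds for all couplings.
It is an analogue of Tanigawa's theorem that vertex-redundantly rigid graphs are globally rigid \cite{tanigawa}, with a different proof.

\begin{theorem}\label{thm:redundant}
If $\calT-\{v\}$ is recoverable at rank $R$ for every $v\in V$, then $\calT$ is identifiable at rank $R$.
\end{theorem}
\begin{proof}
For almost all $\theta$, the coordinates of $\theta$ are algebraically independent over $\QQ$.
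Fix such a $\theta$, and let $\theta'=(\lambda',x')$ have the same observed moments.
Write $\theta_{-v}$ for $\theta$ with $x_v$ removed.
By hypothesis, the moments of $\calT-\{v\}$ generate a field of transcendence degree $R(1+(M-1)k)$.
This field lies in $\QQ(\theta'_{-v})$, which has that many generators.
Hence $\theta'_{-v}$ is algebraic over these moments, and so over $\QQ(\theta_{-v})$.

The partial derivatives on $\QQ(\theta)$ extend uniquely to commuting derivations of its algebraic closure.
By the above, the derivatives with respect to $x_v$ annihilate $\lambda'$ and every $x'_w$ with $w\ne v$.

Let $\alpha,\beta,\gamma$ be rows of $x_a,x_b,x_c$, where $a,b,c$ are distinct variables of a tuple.
Let $\alpha',\beta',\gamma'$ be the corresponding rows of $x'$.
Differentiating
\begin{equation}\label{eq:cubic}
\ip{\lambda}{\alpha\beta\gamma}=\ip{\lambda'}{\alpha'\beta'\gamma'}
\end{equation}
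once in each of $\alpha$, $\beta$ and $\gamma$ gives
\[
\sum_r\lambda_r\,\mathbf e_r\otimes\mathbf e_r\otimes\mathbf e_r
=\sum_r\lambda'_r\,\nabla_\alpha\alpha'_r\otimes\nabla_\beta\beta'_r\otimes\nabla_\gamma\gamma'_r ,
\]
where $(\mathbf e_r)$ is the standard basis.
A diagonal tensor with $R$ nonzero entries has a unique $R$-term decomposition \cite{kruskal}.
After a permutation of the classes of $\theta'$, the three gradients are thus $A_r\mathbf e_r$, $B_r\mathbf e_r$ and $C_r\mathbf e_r$, with $\lambda'_rA_rB_rC_r=\lambda_r$.
Differentiating $\ip{\lambda}{\beta\gamma}=\ip{\lambda'}{\beta'\gamma'}$ gives $\lambda'_rB_rC_r=\lambda_r$.
Hence $A_r=1$. Likewise $B_r=C_r=1$, and so $\lambda'=\lambda$.
Applying $\partial_{\beta_r}\partial_{\gamma_r}$ to \eqref{eq:cubic} now yields $\alpha'_r=\alpha_r$.
The weights $\lambda_r$ are distinct, so the permutation is the same for all tuples and rows.
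\end{proof}

\begin{remark}
For a given coupling, $M$ runs of the Jacobian test of \cite{part2} can therefore certify identifiability.
\end{remark}

\section{Local structure of the Jacobian}\label{sec:local}

In this section, $\calT$ is linear and its degrees are at most $\Delta$.

\subsection{Block structure and ordering schemes}
Let $H=\{w\in\CC^R:\ip{w}{\mathbf 1}=0\}$, a space of dimension $n$ with basis $(\mathbf e_r-\mathbf e_R)_{r<R}$.
When $\mu=0$, the equations \eqref{eq:flex} of degree one say that $u_v\in H^k$.
The others take the form
\[
\sum_{v\in e}J_{e,v}u_v=0\qquad(e\in\calT),
\]
with one row for each monomial of degree at least two supported in $e$.
Let $J$ be the block matrix $(J_{e,v})$.

\begin{definition}
A block matrix is \emph{expanding} if, for all subspaces $U_v$ of the domains of its block columns,
\[
\Psi(U):=\sum_e\dim\Big(\sum_{v}J_{e,v}U_v\Big)-\sum_v\dim U_v\ \ge\ 0 .
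\]
\end{definition}

For $A\subset V$, let $\pi_A:H\to\CC^{f_{|A|}}$ send $w$ to the list of the $\ip{w}{x^m}$, where $m$ runs over the nonempty monomials supported in $A$.

\begin{definition}
An \emph{ordering scheme} assigns a random linear order to each tuple $e$.
Let $A_{e,v}$ be the set of variables of $e$ that come after $v$.
For a subspace $U\subset H$, put
\[
L_v=\sum_{e\ni v}\EE f_{|A_{e,v}|},\qquad
\phi_v(U)=\sum_{e\ni v}\EE\dim\pi_{A_{e,v}}(U).
\]
We call $L_v$ the \emph{load} of $v$.
The variable $v$ has \emph{margin $\eta$} if, for some value of $x$, every nonzero $U\subset H$ satisfies $\phi_v(U)\ge\dim U+\eta$.
\end{definition}

For $U\subset H^k$, let $U^{(i)}\subset H$ consist of the $i$-th components of those vectors of $U$ whose first $i-1$ components vanish.
Then $\dim U=\sum_i\dim U^{(i)}$.

\begin{lemma}\label{lem:triangular}
For every $x$, every tuple $e$ and all subspaces $U_v\subset H^k$,
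\[
\dim\sum_{v\in e}J_{e,v}U_v\ \ge\ \sum_{v\in e}\sum_{i=1}^k\EE\dim\pi_{A_{e,v}}\big(U_v^{(i)}\big).
\]
\end{lemma}
\begin{proof}
Fix an order of $e$, and group the rows by the first variable of their monomial.
The map $(u_v)\mapsto\sum_vJ_{e,v}u_v$ is then block triangular, with diagonal blocks $\pi_{A_{e,v}}^{\oplus k}$.
Its rank on $\bigoplus_vU_v$ is at least $\sum_v\dim\pi_{A_{e,v}}^{\oplus k}(U_v)$.
Moreover, $(\pi^{\oplus k}U)^{(i)}\supset\pi(U^{(i)})$ for any linear map $\pi$.
It remains to average over the order.
\end{proof}

The next lemma provides one point, with bounded integer entries, at which all margins are attained.

\begin{lemma}\label{lem:point}
There is an integer point $x^\circ$, with entries bounded in terms of $q,I,R,\Delta$, at which the following hold for every $v$.
\begin{enumerate}
\item[(a)] If $A_1,\dots,A_p$ are disjoint sets of neighbors of $v$ with $\sum_if_{|A_i|}\ge n$, then the maps $\pi_{A_i}$ are jointly injective on $H$.
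\item[(b)] If $v$ has margin $\eta$ for some ordering scheme, then the margin inequalities hold at $x^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Color $V$ with $\chi=\chi(q,\Delta)$ colors, so that variables at distance at most two have different colors.
Regard the colors as $\chi$ variables, with parameters $\xi\in(\CC^{k\times R})^\chi$.
For any $R$ distinct monomials in these variables, the determinant of the vectors $\xi^m$ is a nonzero polynomial.
For an integer $\ell\le n$ and integers $0\le\rho_A\le n$ indexed by the sets $A$ of colors, consider
\[
\{\xi:\text{some }U\subset H\text{ of dimension }\ell\text{ has }\dim\pi_A(U)\le\rho_A\text{ for all }A\}.
\]
This set is Zariski closed, because the Grassmannian is projective.
Choose an integer point $\xi$ outside the zeros of the determinants, and outside those of the closed sets that are proper.
Only finitely many conditions are involved.
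Let $x^\circ_v$ be the value of $\xi$ at the color of $v$.

The determinants give (a), since vectors of $H$ also annihilate the empty monomial.
For (b), let $x$ witness the margin and let $U\subset H$ be nonzero.
The closed set defined by $\dim U$ and the ranks of $U$ at $\xi$ contains $\xi$, so it is the whole space.
The neighbors of $v$ have distinct colors.
Hence there is $U'$ with $\dim U'=\dim U$ whose ranks at $x$, for all sets of neighbors of $v$, are at most those of $U$ at $x^\circ$.
The margin inequality for $U'$ implies that for $U$.
\end{proof}

\subsection{Margins at the exact count: a Wronskian bound}
A positive margin requires $L_v>n$, as the choice $U=H$ shows.
For suitable schemes this condition is also sufficient.
A scheme is \emph{cyclic} if each tuple carries a cyclic order and its random order is one of the $q$ rotations.
The proof below uses the classical bound on the zeros of a Wronskian, as in \cite{eh,gk}.

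\begin{lemma}\label{lem:wronskian}
Consider a cyclic scheme in which all rotations have probabilities in $[w_-,w_+]$, and put
\[
\Gamma_v=d_v\,w_-\min_{1\le i\le q-1}i\,(1-i\,w_+).
\]
If $L_v>n$ and $\Gamma_v>1$, then $v$ has margin $\min(L_v-n,\ \Gamma_v-1)$.
\end{lemma}
\begin{proof}
Choose distinct numbers $t_1,\dots,t_R$ and $b_e$ for $e\ni v$.
If $w$ is the $j$-th cyclic successor of $v$ in $e$, set
\[
x_{w,i}=\big((t_r-b_e)^{-iI^{j-1}}\big)_{r=1}^R,\qquad 1\le i\le k .
\]
These choices do not conflict, since $\calT$ is linear.
Let $\pi_{e,j}$ be the map attached to the first $j$ successors of $v$ in $e$.
By expansion in base $I$, its monomials are the vectors $((t_r-b_e)^{-l})_r$ for $1\le l\le f_j$.

Let $Q(t)=\prod_r(t-t_r)$.
The map $p\mapsto(p(t_r)/Q'(t_r))_r$ identifies the polynomials of degree less than $n$ with $H$.
By the residue theorem,
\[
\sum_r\frac{p(t_r)}{Q'(t_r)(t_r-b_e)^l}=-\operatorname{Res}_{t=b_e}\frac{p(t)}{Q(t)(t-b_e)^l}.
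\]
Thus $\ker\pi_{e,j}$ consists of the polynomials that vanish to order at least $f_j$ at $b_e$.

Let $U\subset H$ have dimension $\ell\ge1$.
Put $\rho_{e,j}=\dim\pi_{e,j}(U)$ and $\delta_{e,j}=f_j-\rho_{e,j}$.
Both vanish for $j=0$ and are nondecreasing in $j$.
Let $o_0<\dots<o_{\ell-1}$ be the orders of vanishing at $b_e$ of the nonzero elements of $U$.
Exactly $\rho_{e,j}$ of them are less than $f_j$, so $o_i-i\ge\delta_{e,j}$ for $i\ge\rho_{e,j}$.
The Wronskian of a basis of $U$ is a nonzero polynomial of degree at most $\ell(n-\ell)$, and it vanishes to order $\sum_i(o_i-i)$ at $b_e$.
Therefore
\[
\sum_{e\ni v}\sum_{j=1}^{q-1}(\ell-\rho_{e,j})(\delta_{e,j}-\delta_{e,j-1})\le\ell(n-\ell).
\]
The inner sum is a convex function of $(\rho_{e,j})_j$, because its quadratic part $\sum_j\rho_{e,j}(\rho_{e,j}-\rho_{e,j-1})$ is positive definite.
With bars denoting averages over $e\ni v$, Jensen's inequality gives
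\begin{equation}\label{eq:jensen}
d_v\sum_{j=1}^{q-1}\Big(1-\frac{\bar\rho_j}{\ell}\Big)(\bar\delta_j-\bar\delta_{j-1})\le n-\ell .
\end{equation}

Let $w_{e,j}\in[w_-,w_+]$ be the probability that $|A_{e,v}|=j$, so that $\phi_v(U)=\sum_{e,j}w_{e,j}\rho_{e,j}$.
Suppose first that $1-\bar\rho_j/\ell\ge(q-j)w_+$ for all $1\le j\le q-1$.
Summation by parts in \eqref{eq:jensen} gives
\[
n-\ell\ \ge\ w_+\sum_{e,j}\delta_{e,j}\ \ge\ L_v-\phi_v(U),
\]
that is, $\phi_v(U)\ge\ell+L_v-n$.
Otherwise $\bar\rho_j>(1-(q-j)w_+)\ell$ for some $j$.
Then $\phi_v(U)\ge d_vw_-(q-j)\bar\rho_j\ge\Gamma_v\ell\ge\ell+\Gamma_v-1$.
\end{proof}

\subsection{Margins for arbitrary schemes}

\begin{lemma}\label{lem:rounding}
For any ordering scheme, a variable with $L_v\ge n+f$ has margin $1/(n+f)$.
\end{lemma}
\begin{proof}
The laws of the sets $A_{e,v}$, for $e\ni v$, form a point in a product of simplices.
Both the load and $\phi_v(U)$ are linear functions of this point.
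Put $s=(n+f-1)/L_v$, and replace each set by $\emptyset$ with probability $1-s$.
The load becomes $n+f-1$, and $\phi_v(U)$ is multiplied by $s$.

The points of load $n+f-1$ form a polytope.
Each of its vertices lies on an edge of the product of simplices, so at most one of its sets is random.
One set contributes between $0$ and $f$ to the load.
Every realization at such a vertex therefore has load greater than $n-1$, hence at least $n$.
By Lemma~\ref{lem:point}(a), it satisfies $\sum_e\dim\pi_{A_{e,v}}(U)\ge\dim U$ at $x^\circ$.
Averaging gives $s\,\phi_v(U)\ge\dim U$, and $1/s\ge1+1/(n+f)$.
\end{proof}

\section{From local margins to identifiability}\label{sec:main}

\subsection{The main proposition}
All four theorems of Section~\ref{sec:results} derive from the following statement.

\begin{proposition}\label{prop:main}
Fix $q\ge3$, $I,R\ge2$, $\Delta$ and $\eta>0$.
There is $g\ge3$ such that a coupling of girth at least $g$, with degrees at most $\Delta$, is identifiable at rank $R$ whenever:
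\begin{enumerate}
\item[(i)] $(d_v-1)f\ge n$ for every $v$;
\item[(ii)] for some ordering scheme, all variables outside a set $Z$ have margin $\eta$, where $Z$ is a union of at most $q$ sets that are each $g$-separated.
\end{enumerate}
\end{proposition}

The proof has three steps.
The matrix $J$ stays expanding when distant variables are deleted.
An expanding matrix of large girth has a small kernel.
Finally, a space of flexes that stays small under such deletions is zero.
Hypotheses (i) and (ii) are assumed from now on.

\subsection{Expansion after deleting variables}
Put $s_0=\lceil4q\Delta(kn+\eta)/\eta\rceil$ and $D=4s_0$, and assume $g\ge D$.

\begin{lemma}\label{lem:robust}
If $B$ is $D$-separated, then the matrix $J$ of $\calT-B$ is expanding at $x^\circ$.
\end{lemma}
\begin{proof}
Let $S=\{v\notin B:U_v\ne0\}$ and $s=|S|$.
The function $\Psi$ is additive over the connected components of $S$, so we may assume that $S$ is connected in $\calT$.

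Suppose that $s\ge s_0$.
A walk of length at most $2s$ visits all of $S$.
Hence a $D$-separated set has at most $1+4s/D$ members within distance one of $S$.
It follows that at most $2q\Delta(1+s/s_0)$ variables of $S$ lie in $Z$ or have a neighbor in $B$.
Sum Lemma~\ref{lem:triangular} over the tuples of $\calT-B$.
Each of these exceptional variables contributes at least $-kn$ to $\Psi$.
By Lemma~\ref{lem:point}(b), each other variable of $S$ contributes at least $\eta$.
Thus
\[
\Psi(U)\ge\eta s-2q\Delta(kn+\eta)(1+s/s_0)\ge\eta(s-s_0)/2\ge0 .
\]

Suppose now that $s<s_0$.
The set $B'$ of members of $B$ with a neighbor in $S$ has at most one element.
Let $S'\subset S$ be nonempty.
Since $|S'\cup B'|<g$, the variables of $S'\cup B'$ and the tuples containing at least two of them form a forest.
No tuple is a leaf of this forest, so some $v\in S'$ has degree at most one in it.
At least $d_v-1$ tuples thus meet $S'\cup B$ only in $v$.
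By (i) and Lemma~\ref{lem:point}(a), their maps $J_{e,v}$ are jointly injective.
For a family supported on $S'$, replacing $U_v$ by $0$ therefore does not increase $\Psi$.
Starting from $S'=S$ and repeating this step gives $\Psi(U)\ge0$.
\end{proof}

\subsection{Kernels of expanding matrices}
The next lemma is a finite form of two known facts: the description of ranks over free groups \cite{linnell,msy}, and L\"uck's bound on small eigenvalues \cite{luck}.
A direct proof is given in \ref{app:proofs}.

\begin{lemma}\label{lem:tree}
Let $J$ be an expanding integer block matrix with $c$ columns.
Suppose that its nonzero blocks lie on the edges of a bipartite graph with no cycle of length at most $2j$.
Suppose also that the absolute values in each row and each column sum to at most $C\ge2$.
Then, for $0<\tau<1$,
\[
\dim\ker J\le c\left(\frac{2\ln C}{\ln(1/\tau)}+\Big(1-\frac{\tau}{C^2}\Big)^j\right).
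\]
\end{lemma}

\subsection{Proof of the main proposition}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $C_D$ bound the number of variables in a ball of radius $D$, in terms of $q$, $\Delta$ and $D$.
Put $s_1=4C_D^2(R+2)$ and $\varepsilon=1/s_1$.
At $x^\circ$, the row and column sums of $J$ are bounded in terms of $q,I,R,\Delta$.
Choose $\tau$, and then $g>D+s_1+R$, so that the factor in Lemma~\ref{lem:tree} with $j=g-1$ is at most $\varepsilon/(kn)$.
By (i), all degrees are at least two. The coupling thus has a cycle, and $M\ge g$.

By Theorem~\ref{thm:redundant}, it suffices to fix $z\in V$ and show that the space $K$ of flexes of $\calT-\{z\}$ over $\QQ(x)$ is zero.
Let $S$ be the set of variables $v$ such that $u_v\ne0$ for some flex in $K$.
For $B\subset V\setminus\{z\}$, let $K(B)$ be the space of flexes of $\calT-(B\cup\{z\})$ with $u_v=0$ outside $S$.
Thus $K(\emptyset)=K$, and there are restriction maps $K(B)\to K(B')$ for $B\subset B'$.

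Suppose that $B\cup\{z\}$ is $D$-separated.
Each remaining variable loses at most one tuple, so it is still covered.
The flexes in $K(B)$ with $\mu=0$ then form the kernel of the block columns of $J$ indexed by $S\setminus B$.
These columns are expanding at $x^\circ$ by Lemma~\ref{lem:robust}, and their generic rank is at least their rank at $x^\circ$.
Lemma~\ref{lem:tree} gives
\begin{equation}\label{eq:small}
\dim\{(\mu,u)\in K(B):\mu=0\}\le\varepsilon|S|,\qquad
\dim K(B)\le\varepsilon|S|+R .
\end{equation}

If $|S|<s_1$, at least $R$ variables $v$ lie outside $S\cup\{z\}$.
Each gives an equation $\ip{\mu}{x_{v,1}}=0$, so $\mu=0$ on $K$.
Then \eqref{eq:small} yields $\dim K<1$, as required.
We now assume $|S|\ge s_1$ and derive a contradiction.

\emph{Few variables are critical.}
Call $v\ne z$ \emph{critical} if $K\to K(\{v\})$ is not surjective, and in that case choose $\omega_v\in K(\{v\})$ outside the image.
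Let $B$ be a set of critical variables such that $B\cup\{z\}$ is $D$-separated.
We claim that the $\omega_v$, $v\in B$, have independent restrictions to $K(B)$.
Otherwise some $\omega_w$ has the same restriction as a flex $\omega\in K(B\setminus\{w\})$, namely a combination of the other $\omega_v$.
Extend $\omega_w$ by the component of $\omega$ at $w$.
The tuples containing $w$ avoid the rest of $B$, so $\omega$ guarantees their equations.
All other equations hold for $\omega_w$.
The extension thus lies in $K$, against the choice of $\omega_w$.

By \eqref{eq:small}, every such $B$ has at most $\varepsilon|S|+R$ elements.
Taking $B$ maximal shows that at most $C_D(1+\varepsilon|S|+R)$ variables are critical or within distance $D$ of $z$.

\emph{A basis of flexes depends on the parameters separately.}
Choose $\dim K$ scalar entries of $(\mu,u)$ that form coordinates on $K$, and consider the dual basis of $K$.
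Call a variable \emph{bad} if it is critical, lies within distance $D$ of $z$, or carries a chosen entry.
Call it \emph{good} otherwise.
For good $v$, the restriction $K\to K(\{v\})$ is surjective and keeps the chosen entries, so it is bijective.
The equations defining $K(\{v\})$ do not involve $x_v$, and hence neither does its dual basis.
Consequently, for each basis flex of $K$,
\begin{equation}\label{eq:separate}
\mu\text{ and all }u_w\text{ with }w\ne v\text{ do not depend on }x_v
\qquad(v\text{ good}).
\end{equation}
The number of variables within distance one of a bad variable is at most $2C_D^2(1+\varepsilon|S|+R)$, which is less than $|S|$.
So there is a good $a\in S$ whose neighbors are all good.
Let $b$ and $c$ be two other variables of a tuple containing $a$. This tuple avoids $z$.

\emph{Such flexes vanish.}
Fix a basis flex and an index $i\le k$.
Let $\alpha=x_{a,i}$, $\beta=x_{b,1}$ and $\gamma=x_{c,1}$, and let $u,u',u''$ be the corresponding components of the flex.
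Equation \eqref{eq:flex} gives
\begin{equation}\label{eq:three}
\ip{\mu}{\alpha\beta\gamma}+\ip{u}{\beta\gamma}+\ip{u'}{\alpha\gamma}+\ip{u''}{\alpha\beta}=0 .
\end{equation}
Applying $\partial_{\beta_r}\partial_{\gamma_r}$ and using \eqref{eq:separate}, we obtain
\[
u_r=\zeta_r\alpha_r,\qquad
\zeta_r=-\mu_r-\partial_{\beta_r}u'_r-\partial_{\gamma_r}u''_r .
\]
Neither $\zeta$ nor $\mu$ depends on $x_a$.
The equation of degree one reads $\ip{\mu+\zeta}{\alpha}=0$, so $\zeta=-\mu$ and $u=-\mu\alpha$.
In the same way, $u'=-\mu\beta$ and $u''=-\mu\gamma$.
Now \eqref{eq:three} becomes $-2\ip{\mu}{\alpha\beta\gamma}=0$.
Hence $\mu=0$ and $u=0$.
This holds for all $i$ and all basis flexes, which contradicts $a\in S$.
\end{proof}

\section{Proofs of the key results}\label{sec:proofs}

The negative statements follow from \eqref{eq:count} and \eqref{eq:hall}.
In Theorems~\ref{thm:regular} and~\ref{thm:hall} the rank is at most $1+\Delta f$, so one value of $g$ serves for all ranks.

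\subsection{Couplings of large girth}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Take a cyclic scheme with all probabilities equal to $1/q$.
Then $L_v=\kappa d_v>n$. Since $q\kappa$ is an integer, $L_v-n\ge1/q$.
Moreover, $d_v\ge q+2$ gives $\Gamma_v=d_v(q-1)/q^2\ge1+1/q^2$.
By Lemma~\ref{lem:wronskian}, every variable has margin $1/q^2$.
Finally, $n<d_vf/2\le(d_v-1)f$.
Proposition~\ref{prop:main} applies with $Z=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hall}]
Up to the factor $k$, the function $F(S)=N(S)/k-|S|$ counts the observed monomials of degree at least two that meet $S$.
It is therefore nondecreasing and submodular.
A linear order of $V$ defines a greedy vector, whose entry at $v$ is the increase of $F$ when $v$ is added to its predecessors.
For a linear coupling, this entry equals $\sum_{e\ni v}f_{|A_{e,v}|}$.
By Edmonds' theorem \cite{edmonds}, any $y\ge0$ with $\sum_{v\in S}y_v\le F(S)$ for all $S$ is dominated by a convex combination of greedy vectors.

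Take $y_v=h(\calT)-1$.
This yields an ordering scheme with $L_v\ge h(\calT)-1\ge n+f$ for all $v$.
Lemma~\ref{lem:rounding} gives (ii), and $h(\calT)\le1+d_vf$ gives (i).
Proposition~\ref{prop:main} concludes.
\end{proof}

\subsection{Balanced couplings}
When two degrees occur, the loads must be equalized.
A tuple is said to \emph{cut} $S$ if it meets both $S$ and its complement.
The following lemma is proved in \ref{app:proofs}.

\begin{lemma}\label{lem:cuts}
If $d_0$ is large enough in terms of $q$, the coupling of Theorem~\ref{thm:balanced} has the following properties w.h.p.
Every $S\subset V$ is cut by at least $6q\min(|S|,M-|S|)$ tuples.
For any fixed $g$, distinct cycles of length less than $g$ are at distance greater than $g+2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
We may assume $d_0\ge8q^2+1$.
For every $S$ we have $|\sum_{v\in S}(\bar d-d_v)|\le\min(|S|,M-|S|)$.
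Give each edge of the incidence graph the capacity $1/(6q)$ in both directions.
Any edge cut that separates $S$ from $V\setminus S$ contains an edge of each tuple that cuts $S$.
By Lemma~\ref{lem:cuts} and the max-flow min-cut theorem, there are numbers $y_{e,v}$ with
\[
|y_{e,v}|\le\frac1{6q},\qquad\sum_{v\in e}y_{e,v}=0,\qquad\sum_{e\ni v}y_{e,v}=\bar d-d_v .
\]
Fix a cyclic order on each tuple $e$, with successor map $\sigma$.
Give the rotation starting at $v$ the probability
\[
p_{e,v}=\frac1q+\kappa\,\frac{I\,y_{e,v}-y_{e,\sigma^{-1}v}}{I^q-1}.
\]
These numbers sum to one, and $\kappa\le(I^q-1)/(qk)$ gives $|p_{e,v}-1/q|\le1/(2q^2)$.
The variable $v$ is followed by $j$ others when the rotation starts at $\sigma^{j+1}v$.
A telescoping sum gives
\[
\sum_{j=0}^{q-1}f_j\,p_{e,\sigma^{j+1}v}=\kappa(1+y_{e,v}).
\]
Hence $L_v=\kappa\bar d$ for all $v$. Also $\Gamma_v\ge d_v/(4q^2)\ge2$.

Put $\eta=\min(1,(\kappa d-n)/2)$ and $\Delta=\lceil d\rceil+1$, and take $g$ from Proposition~\ref{prop:main}.
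Remove one tuple from each cycle of length less than $g$, and let $Z$ be the union of the removed tuples.
By Lemma~\ref{lem:cuts}, these tuples are disjoint and $Z$ is a union of $q$ sets that are $g$-separated.
In the remaining coupling, the variables outside $Z$ have margin $\eta$ for large $M$, by Lemma~\ref{lem:wronskian}.
Its degrees are at least $\bar d-2$, and $(\bar d-3)f\ge\kappa\bar d>n$.
It is therefore identifiable, and so is $\calT$.
\end{proof}

\subsection{Random couplings}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $d_*=\lceil n/f\rceil$, and let $T_*$ be the step at which the minimum degree reaches $d_*$.
Before $T_*$, recoverability fails by \eqref{eq:hall}.
It is standard that $T_*\sim M\ln M/q$ w.h.p.\ \cite{fk}.
Thus $T_*$ lies between $T_-=\lfloor0.9M\ln M/q\rfloor$ and $T_+=\lfloor M\ln M\rfloor$.

\emph{An identifiable core.}
Fix an integer $d\ge q+2$ with $\kappa d>n$, and consider the first $(d+2)M$ tuples.
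Their empirical degree distribution converges to a Poisson law, and the expected number of cycles of each fixed length is bounded.
Delete the tuples that contain a variable of degree above $\Delta$ or lie on a cycle shorter than the girth required in Theorem~\ref{thm:regular}.
For a large constant $\Delta$, this removes w.h.p.\ at most $M$ tuples.
Then repeatedly delete variables of degree less than $d$ with their tuples, which removes fewer than $dM$ tuples.
What remains covers a set $V_0$ of at least $M/\Delta$ variables, and it is identifiable by Theorem~\ref{thm:regular}.

\emph{Propagation.}
Suppose that $\lambda$ and the factors on a set $W$ are determined.
Suppose also that $v$ lies in $d_*$ tuples which, apart from $v$, are disjoint and contained in $W$.
Their moments give $\ip{\lambda x_{v,i}}{x^m}$ for $1+d_*f\ge R$ distinct monomials supported in $W$.
Generically, this determines $x_v$.
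W.h.p.\ no pair of variables lies in three tuples at step $T_+$, as the expected number of such pairs is $O(\ln^3M/M)$.
It then suffices that $v$ lie in $qd_*$ tuples contained in $W\cup\{v\}$.

Apply this rule at step $T_*$, starting from $V_0$, as long as possible.
Let $S$ be the set of remaining variables.
For $v\notin V_0$, consider the tuples through $v$, contained in $V_0\cup\{v\}$, that arrive between steps $(d+2)M$ and $T_-$.
Their number is hypergeometric, with mean at least a constant times $\ln M$.
The Chernoff and Markov inequalities give $|S|\le M^{1-c}$ w.h.p., for a constant $c>0$.

\emph{No variable remains.}
Two first-moment estimates at step $T_+$ are needed.
First, let $C=\lceil4/c\rceil$.
A given set of size $s\le M^{1-c}$ meets $Cs$ tuples in at least two variables with probability at most $O(s\ln M/M)^{Cs}\le M^{-2s}$.
So w.h.p.\ no such set exists.
Second, call a variable \emph{light} if its degree at step $T_-$ is less than $qd_*+2qC$.
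This has probability $M^{-0.9+o(1)}$.
The expected number of pairs of light variables within distance two is $M^{-0.8+o(1)}$.
The expected number of light variables on a cycle of length two is $M^{-0.9+o(1)}$.
So w.h.p.\ there are none of either.

A light variable in $S$ must then have a neighbor in $S$, since otherwise the rule would apply to it.
These neighbors are distinct and not light.
At least half of $S$ therefore consists of variables that are not light.
Each of them lies in at least $2qC$ tuples that meet $S$ in at least two variables.
There are thus at least $C|S|$ such tuples, and the first estimate forces $S=\emptyset$.
\end{proof}

\section{Conclusion}

For regular couplings of degree at least $q+2$ and large girth, the parameter count is the exact identifiability bound, whatever the number of states.
Random balanced couplings of large constant degree have their threshold at the same count.
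At fixed rank, random couplings are limited only by their minimum degree.
Balance alone is not enough, as Steiner triple systems show.

The girth required by the proofs is very large, so the theorems do not cover a given small coupling.
In particular, they do not cover the cyclic constructions of \cite{part1}, which contain short cycles.
Theorem~\ref{thm:redundant} can be used in those cases.
The exact bound for degrees up to $q+1$, and the removal of the additive term $f$ in Theorem~\ref{thm:hall}, are not settled here.

\appendix
\section{Technical proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
We may assume that the bipartite graph $G$ is connected.
On any cover $G'$ of $G$, copying the blocks defines an operator $J'$ on square-summable vectors, with $\|J'\|\le C$.
Let $\nu_{G'}$ be the spectral measure on $[0,C^2]$, of total mass $c$, defined by
\[
\int t^p\,d\nu_{G'}=\sum_v\Tr\big((J'^*J')^p\big)_{v'v'} .
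\]
The sum runs over the block columns of $J$, and $v'$ is a lift of $v$.
For a finite cover we average over the lifts.
For the universal cover $\tilde G$, which is a tree, all lifts give the same value.
The $p$-th moment is a sum over closed walks of length $2p$.
It agrees with that of $\nu_{\tilde G}$ if $G'$ has no cycle of length at most $2p$.

\emph{There is no atom at zero on the tree.}
Let $\tilde J$ be the operator on $\tilde G$.
Let $U_v$ be the space of values taken by $\ker\tilde J$ at a lift of $v$. It does not depend on the lift.
Put $W_e=\sum_vJ_{e,v}U_v$.
Restrict $\tilde J$ to an operator $\hat J$ from vectors with values in the $U_v$ to vectors with values in the $W_e$.
Its kernel is still $\ker\tilde J$.

Take $u\in\ker\tilde J$ and an edge $e'v'$ of the tree.
Remove this edge, and set $u$ to zero on the side that contains $e'$.
The image of the resulting vector equals $J_{e,v}u_{v'}$ at $e'$ and vanishes elsewhere.
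The range of $\hat J$ thus contains all finitely supported vectors, so it is dense.

By cyclicity of the trace along closed walks, the spectral measures of $\hat J^*\hat J$ and $\hat J\hat J^*$ have the same moments of order $p\ge1$.
They therefore agree away from zero.
Their total masses are $\sum_v\dim U_v$ and $\sum_e\dim W_e$, and the second has no atom at zero.
Hence
\[
\nu_{\tilde G}(\{0\})=\sum_v\dim U_v-\sum_e\dim W_e=-\Psi(U)\le0 .
\]

\emph{There is little mass near zero.}
For a finite cover, the product of the nonzero eigenvalues of $J'^*J'$ is a positive integer, and each is at most $C^2$.
Thus $\nu_{G'}((0,\tau))\ln(1/\tau)\le2c\ln C$.
Free groups are residually finite, so $G$ has finite covers of arbitrarily large girth.
Their measures converge weakly to $\nu_{\tilde G}$.
Since $(0,\tau)$ is open, the same bound holds for $\nu_{\tilde G}$.

Finally, $\nu_G$ and $\nu_{\tilde G}$ have the same moments up to order $j$. Therefore
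\[
\dim\ker J\le\int\Big(1-\frac t{C^2}\Big)^jd\nu_G
=\int\Big(1-\frac t{C^2}\Big)^jd\nu_{\tilde G}
\le\frac{2c\ln C}{\ln(1/\tau)}+c\Big(1-\frac\tau{C^2}\Big)^j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
Condition on the degrees and use the configuration model.
In this model, $N=qT$ slots are split into $T$ groups of size $q$, and each variable $v$ receives $d_v$ slots uniformly at random.
For bounded degrees, the result is a simple hypergraph with probability bounded away from zero \cite{bg}, and it is then uniform.
So it suffices to prove both properties in this model.

The expected number of connected subgraphs of the incidence graph that have a fixed size and more edges than vertices is $O(1/M)$.
This gives the statement on cycles.

For the cuts, we may replace $S$ by its complement and assume that it occupies $m=yN$ slots with $y\le1/2$.
Put $s=|S|$, $d'=\lfloor\bar d\rfloor$ and $C=6q^2$.
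If fewer than $6qs$ groups cut $S$, its slots consist of $j\le m/q$ full groups and at most $Cs$ other slots.
We have $\binom Tj^q\le\binom N{qj}\le\binom Nm$, $\binom Nm\ge y^{-d's}$ and $N/s\le(d'+1)/y$.
The probability of this event is thus at most
\[
\binom Nm^{-1/2}\Big(\frac{\mathrm eN}{Cs}\Big)^{Cs}
\le\Big((d'+1)^Cy^{d'/2-C}\Big)^s\le\Big(\frac{y^2}{100}\Big)^s ,
\]
provided that $d'$ is large in terms of $q$.
There are at most $(\mathrm eM/s)^s$ sets of size $s$, and $y\le2s/M$.
The union bound gives $\sum_{s=1}^M(s/(9M))^s=o(1)$.
\end{proof}

\end{document}
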